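\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}

\title{Minibatch and Local SGD: Sharp Excess Risk Bounds\\ for Any Number of Passes}
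\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch stochastic gradient descent (minibatch SGD) and local SGD spread the training of a model over several machines. Lei, Sun and Liu used algorithmic stability to bound the excess population risk of both methods for smooth convex losses when examples are reused. We improve their bounds and prove matching lower bounds. This determines the worst-case excess risk, up to universal constants, as a function of the sample size, the step size, the numbers of machines, local steps and rounds, the gradient variance at the optimum, and the optimal risk. In particular, we obtain the optimistic bound for local SGD that they left open, and the exact range of linear speedup. The lower bounds rest on a new family of noiseless least squares problems on which long training leads to constant population risk. This family disproves a conjecture of Zhang, Teng and Zhang. In high dimension, it also closes a gap left by Burla and Livni for projected gradient descent on Lipschitz losses.
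\end{abstract}

\section{Introduction}

Large training sets are usually processed on many machines at once. In minibatch SGD, the machines evaluate stochastic gradients at a common point and the model moves along their average~\cite{dekel,cotter}. In local SGD, each of $M$ machines takes $K$ steps on its own, and the models are averaged at the end of each of $R$ rounds~\cite{mcmahan,stich}. Either method has a \emph{linear speedup} if $M$ machines reach the accuracy of one machine with $M$ times fewer steps each.

The behavior of these methods is well understood when every step uses a fresh example~\cite{dekel,woodworth,glasgow}. When the examples are drawn repeatedly from a training set of size $n$, the same analyses control only the training error. Lei, Sun and Liu~\cite{lsl} bounded the population risk in this multi-pass setting by a stability argument. For smooth convex losses they obtained the rate $n^{-1/2}$ with a linear speedup for both methods.

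Three questions remain. First, the minibatch bound of~\cite{lsl} is \emph{optimistic}, meaning that it improves when the noise is low, but the bound for local SGD is not. Obtaining an optimistic one is posed there as an open problem. Second, the conditions for linear speedup in~\cite{lsl} are only shown to be sufficient. Third, stability bounds deteriorate when the product $\eta T$ of the step size and the number of steps exceeds $n$, even if one model fits all the data exactly. Zhang, Teng and Zhang~\cite{ztz} conjectured that in this realizable case the true risk stays of order $1/n$.

We answer all three questions for smooth convex losses. Our contributions are the following.

\medskip
\noindent 1. We determine the worst-case excess risk of minibatch and local SGD up to universal constants (Theorem~\ref{thm:main}). For $L$-smooth losses, the result covers all $n,M,K,R$ and all step sizes with $4/T\leq\eta L\leq1$, where $T=KR$. The upper bound improves both convex risk bounds of~\cite{lsl}. It measures noise by the gradient variance at the optimum only, and it needs no bound on variances or training errors along the trajectory.

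\medskip
\noindent 2. We compute the risk under the best step size (Corollary~\ref{cor:tuned}). This gives optimistic bounds for local SGD, including the rate $1/n$ under low noise, and conditions for linear speedup that are both necessary and sufficient.

\medskip
\noindent 3. We show that gradient methods overfit on noiseless least squares problems (Theorem~\ref{thm:realizable}). For $\eta T\gtrsim n$ the worst-case risk has order $\min\{1,\eta T/n^2\}$, whereas the best lower bound we know of was $1/n$. Hence the conjecture of~\cite{ztz} is false. For projected gradient descent on Lipschitz losses, the same construction raises the lower bound $\min\{1,(\eta T/n^{3/2})^{1/2}\}$ of~\cite{burla} to the optimal order $\min\{1,\eta T/n\}$, at the price of a much larger dimension (Theorem~\ref{thm:lipschitz}).

\medskip
For the upper bounds, we combine the expectation-variance decomposition of~\cite{lsl} with an analysis of the loss after its tangent plane at the optimum has been subtracted. The main new idea is in the lower bounds. We index coordinates by small sets of examples, and arrange that gradient descent spreads its mass over larger and larger subsets of the training set.

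Section~\ref{sec:work} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:overfit} state the results, Sections~\ref{sec:proof-upper} and~\ref{sec:proof-lower} prove them, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:work}

In this section, smoothness constants, Lipschitz constants and the initial distance to the optimum are treated as constants.

\smallskip
\textbf{Algorithmic stability.} Stability bounds the generalization gap by the sensitivity of the output to one example~\cite{bousquet}. Hardt, Recht and Singer~\cite{hardt} applied it to SGD for smooth Lipschitz losses. Lei and Ying~\cite{leiying} removed the Lipschitz condition by means of on-average model stability. For realizable problems, their analysis and its analogue for gradient descent~\cite{nikolakakis} give the risk bound $O(1/(\eta T)+\eta T/n^2)$. Recent extensions treat momentum~\cite{momentum}, preconditioning~\cite{vary}, and bootstrap versions of SGD and local SGD~\cite{bootstrap}.

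\smallskip
\textbf{Minibatch and local SGD.} For fresh examples with uniformly bounded gradient variance, the convex rate of tuned local SGD follows from the upper bound of Woodworth et al.~\cite{woodworth} and the lower bound of Glasgow, Yuan and Ma~\cite{glasgow}. Khaled, Mishchenko and Richt\'arik~\cite{khaled} bounded the optimization error by the variance at the optimum, for step sizes of order at most $1/K$. Optimization under interpolation is studied in~\cite{qin}. For heterogeneous data, see~\cite{patel} on optimization and~\cite{sun} on stability. The work closest to our upper bounds is~\cite{lsl}, and we compare with it in Remark~\ref{rem:compare}.

\smallskip
\textbf{Lower bounds on the risk.} For smooth convex losses, Zhang, Teng and Zhang~\cite{ztz} proved the lower bound $1/(\eta T)+\eta T/n$ for gradient descent and SGD. In the realizable case they proved the lower bound $1/(\eta T)+1/n$. They conjectured that the latter is tight for $\eta T\gtrsim n$, and gave supporting results for dimension one and for linear regression with scalar outputs. For nonsmooth Lipschitz losses on a ball, gradient descent has excess risk $O(\eta\sqrt T+1/(\eta T)+\eta T/n)$~\cite{bassily}, and the first two terms are necessary~\cite{amir}. Burla and Livni~\cite{burla} gave the first polynomial lower bound towards the third term, in dimension $O(n)$, and asked for the remaining gap to be closed.

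\section{Problem Setup}\label{sec:setup}

A learning problem consists of a distribution $\rho$ and a loss $f(\bw;z)$ with $\bw\in\rbb^d$. The training set $S=(z_1,\ldots,z_n)$ is drawn from $\rho^n$. The population and empirical risks are
\[
F(\bw)=\ebb_{Z\sim\rho}[f(\bw;Z)],\qquad F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i).
\]
We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\ldots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Fix $M,K,R\in\mathbb N$ and a step size $\eta>0$, and put $T=KR$. Local SGD starts from $\bw_{m,0}=0$ on each machine $m\in[M]$. For $t=0,\ldots,T-1$ it draws independent uniform indices $i_{m,t}\in[n]$ and sets
\begin{equation}\label{eq:alg}
\bv_{m,t}=\bw_{m,t}-\eta\nabla f(\bw_{m,t};z_{i_{m,t}}),\qquad
\bw_{m,t+1}=\begin{cases}\frac1M\sum_{m'=1}^M\bv_{m',t}&\text{if $K$ divides $t+1$},\\ \bv_{m,t}&\text{otherwise}.\end{cases}
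\end{equation}
As in~\cite{lsl}, the output is $\bar\bw=\frac1{MT}\sum_{m=1}^M\sum_{t=0}^{T-1}\bw_{m,t}$. The case $K=1$ is minibatch SGD with batch size $M$, and the case $M=1$ is plain SGD. We write $\ebb_A$ for the expectation over the indices and $\ebb$ for the expectation over all randomness.

\begin{definition}[Problem Class]\label{def:class}
Let $L>0$, $D,\sigma\geq0$ and $\Phi\in[0,\infty]$. The class $\pcal(L,D,\sigma,\Phi)$ consists of all problems, in any dimension, for which every $f(\cdot;z)$ is nonnegative, convex and $L$-smooth, and $F$ is finite and has a minimizer $\bw^*$ with
\[
\|\bw^*\|\leq D,\qquad \ebb_Z\|\nabla f(\bw^*;Z)\|^2\leq\sigma^2,\qquad F(\bw^*)\leq\Phi.
\]
The \emph{worst-case excess risk} $\ecal(\eta)$ is the supremum of $\ebb[F(\bar\bw)]-F(\bw^*)$ over this class.
\end{definition}

By Lemma~\ref{lem:smooth}(c) below, $\ebb_Z\|\nabla f(\bw^*;Z)\|^2\leq2LF(\bw^*)$ for every such problem. We therefore assume throughout, without loss of generality, that
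\begin{equation}\label{eq:wlog}
\sigma^2\leq2L\Phi.
\end{equation}
The choice $\sigma^2=2L\Phi$ imposes no condition on the variance.

\begin{definition}[On-average Model Stability~\cite{leiying}]
Let $z_1',\ldots,z_n'$ be an independent copy of $S$. Let $\bar\bw^{(i)}$ be the output obtained with the same indices after $z_i$ is replaced by $z_i'$. The $\ell_2$ on-average model stability $\epsilon$ is given by $\epsilon^2=\frac1n\sum_{i=1}^n\ebb\|\bar\bw-\bar\bw^{(i)}\|^2$.
\end{definition}

We use the following standard facts.

\begin{lemma}[\cite{nesterov,hardt,srebro}]\label{lem:smooth}
Let $g:\rbb^d\to\rbb$ be convex and $L$-smooth, and let $\bw,\bw'\in\rbb^d$.
\begin{enumerate}[(a)]
\item $\langle\nabla g(\bw),\bw-\bw'\rangle\geq g(\bw)-g(\bw')+\frac1{2L}\|\nabla g(\bw)-\nabla g(\bw')\|^2$.
\item If $\eta\leq2/L$, the map $\bw\mapsto\bw-\eta\nabla g(\bw)$ is $1$-Lipschitz.
\item If $g\geq0$, then $\|\nabla g(\bw)\|^2\leq2Lg(\bw)$.
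\end{enumerate}
\end{lemma}

If $g\geq0$, then smoothness, Young's inequality and Part (c) give
\begin{equation}\label{eq:double}
g(\bw')\leq g(\bw)+\frac1{2L}\|\nabla g(\bw)\|^2+L\|\bw-\bw'\|^2\leq2g(\bw)+L\|\bw-\bw'\|^2.
\end{equation}

\section{Generalization of Minibatch and Local SGD}\label{sec:main}

The results are stated in terms of
\begin{equation}\label{eq:params}
\begin{gathered}
\tau=\frac{\eta LT}{n},\qquad \kappa=\frac Tn+\frac1M+\min\{1,\eta L(K-1)\},\\
V=\min\{\Phi,\eta\sigma^2\kappa\},\qquad B^2=D^2+\eta TV.
\end{gathered}
\end{equation}
The number $\tau$ is the training horizon relative to the sample size. The three terms of $\kappa$ come from the sampling of $S$, the sampling of the indices, and the drift of the machines within a round. The number $B$ will bound the distance from the output to $\bw^*$. Table~\ref{tab:rates} shows some special cases of the main theorem.

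\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.5}
\caption{Order of the worst-case excess risk for $L=D=1$ and $\eta\leq1$. Each entry is both an upper and a lower bound, and holds for all $M$ and $K$.}\label{tab:rates}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Noise & $4\leq\eta T\leq n$ & $n\leq\eta T\leq n^2$ & $\eta T\geq n^2$\\ \hline
$\sigma=\Phi=0$ & $1/(\eta T)$ & $\eta T/n^2$ & $1$\\ \hline
$\sigma=\Phi=1$ & $1/(\eta T)+\eta\kappa$ & $(\eta T/n)^2$ & $\eta T$\\ \hline
$\sigma=1,\ \Phi=\infty$ & $1/(\eta T)+\eta\kappa$ & $(\eta T/n)^3$ & $(\eta T)^2/n$\\ \hline
\end{tabular}
\end{table}

\subsection{Stability and Risk Bounds}

We begin with stability. The proof is in Section~\ref{sec:proof-stab}.

\begin{theorem}[Stability Bound]\label{thm:stab}
If $\eta\leq1/L$, then for every problem in $\pcal(L,D,\sigma,\Phi)$,
\[
\epsilon^2\lesssim B^2\min\Big\{1,\frac{1+\tau}{n}\Big\}.
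\]
\end{theorem}

The next theorem is our main result. Its two parts are proved in Sections~\ref{sec:proof-stab} and~\ref{sec:proof-main-lower}.

\begin{theorem}[Sharp Risk Bounds]\label{thm:main}
Let $n,M,K,R\in\mathbb N$ and $0<\eta\leq1/L$.
\begin{enumerate}[(a)]
\item The worst-case excess risk satisfies
\begin{equation}\label{eq:main}
\ecal(\eta)\lesssim\Big(\frac{D^2}{\eta T}+\min\{\Phi,\eta\sigma^2\kappa\}\Big)\Big(1+\min\{\tau^2,\eta LT\}\Big).
\end{equation}
\item If $\eta LT\geq4$, then \eqref{eq:main} also holds with $\gtrsim$ in place of $\lesssim$.
\end{enumerate}
\end{theorem}

The range excluded from Part (b) is the one in which training is too short to help. There we have $\ecal(\eta)\geq LD^2/32$ by \eqref{eq:lb-bias} below, while the initial point has excess risk at most $LD^2/2$.

\begin{remark}[Comparison]\label{rem:compare}
For minibatch SGD, put $\Phi=F(\bw^*)$ and $D=\|\bw^*\|$. For every value of its free parameter, the bound in~\cite[Theorem 3]{lsl} is at least of order
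\[
\frac{D^2}{\eta T}+\eta L\Phi\Big(\frac Tn+\frac1M\Big)+\Big(\frac{D^2}{\eta T}+\Phi\Big)\tau^2.
\]
By \eqref{eq:wlog}, the bound \eqref{eq:main} is never of larger order. It replaces $L\Phi$ by $\sigma^2$ in the second term. In the third term it replaces $\Phi$ by $V$, and $\tau^2$ by $\min\{\tau^2,\eta LT\}$. The gain from $\sigma^2$ can be arbitrarily large. If $\sigma^2\asymp L\Phi$ and $\eta LT\leq n^2$, the two bounds have the same order, and what is new is that this order is optimal.

For local SGD, \cite[Theorem 10]{lsl} gives the rate $\sqrt L\,D/\sqrt n$ for one choice of the step size, with $MT\asymp n$. It assumes a bound on the gradient variance at every iterate, and its proof assumes bounded expected training errors. Theorem~\ref{thm:main} needs neither assumption and allows any number of passes. With $\sigma^2=2LF(\bw^*)$, it is the optimistic bound asked for in the conclusion of~\cite{lsl}.
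\end{remark}

\subsection{Tuned Step Sizes and Linear Speedup}

Optimizing over the step size gives the following rate, proved in Section~\ref{sec:proof-tuned}.

\begin{corollary}\label{cor:tuned}
Let $D>0$ and
\[
\Gamma=\frac{LD^2}{\min\{n,T\}}+\frac{\sigma D}{\sqrt{\min\{n,MT\}}}+\min\Big\{\frac{\sigma D}{\sqrt T},\frac{(L\sigma^2D^4(K-1))^{1/3}}{T^{2/3}}\Big\}.
\]
Then $\inf_{0<\eta\leq1/L}\ecal(\eta)\asymp\min\{LD^2,\Gamma\}$.
\end{corollary}

As $n\to\infty$, this takes the form of the known rate for fresh examples~\cite{woodworth,glasgow}, with the variance at $\bw^*$ in place of a uniform variance bound. Reusing $n$ examples thus costs an additive term of order $LD^2/n+\sigma D/\sqrt n$.

\begin{remark}[Linear speedup]
Let each machine take $T=n/M$ steps, and suppose that $\Lambda:=\sigma\sqrt n/(LD)\geq1$. Then
\[
\Gamma\asymp\frac{\sigma D}{\sqrt n}\Big(1+\frac M\Lambda+\min\Big\{\sqrt M,\Big(\frac{M^2(K-1)}{\Lambda}\Big)^{1/3}\Big\}\Big).
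\]
So the rate $\sigma D/\sqrt n$ is attained if $M\lesssim\Lambda$ and $M^2(K-1)\lesssim\Lambda$. Conversely, fix $L,D,\sigma$ and let $n,M\to\infty$. Then the rate $n^{-1/2}$ requires $M=O(\sqrt n)$ and $M^2(K-1)=O(\sqrt n)$. The sufficient conditions of~\cite{lsl} therefore have the best possible dependence on $n$ and $K$.

If $\Lambda\leq1$, then $\Gamma\asymp LD^2/\min\{n,T\}$ for all $M$, $K$ and $T$. In this low noise case, local SGD attains the rate $LD^2/n$ with $T=n$ even if it communicates only once, and additional machines do not help.
\end{remark}

\section{Overfitting in the Realizable Case}\label{sec:overfit}

The hardest part of Theorem~\ref{thm:main}(b) is to show that the second factor in \eqref{eq:main} is necessary. We state the noiseless case separately, because there the hard problem does not depend on the parameters of the algorithm. By gradient descent we mean \eqref{eq:alg} with every stochastic gradient replaced by the gradient of $F_S$. The proof is in Section~\ref{sec:proof-realizable}.

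\begin{theorem}[Overfitting: Smooth Case]\label{thm:realizable}
Let $n$ and $k$ be integers with $1\leq k\leq\lceil n/2\rceil$. There is a problem in $\pcal(L,D,0,0)$, with quadratic losses and dimension at most $(2n^2+1)^k$, such that
\[
\ebb[F(\bar\bw)]-F(\bw^*)\geq\frac{kLD^2}{2048\,n}
\]
whenever $\eta\leq1/L$ and $\eta LT\geq1024\,kn$. This holds for all $M$ and $K$, and also for gradient descent.
\end{theorem}

\begin{remark}[The conjecture of~\cite{ztz}]
Take $k=\lceil n/2\rceil$. Then gradient descent and SGD have risk at least $LD^2/4096$ for every horizon $\eta LT\geq1024n^2$. The conjectured bound $O(1/n)$ therefore fails. Letting $T\to\infty$ shows that the minimum norm interpolant has constant risk as well. Our losses are least squares losses with vector-valued outputs, so there is no conflict with the bound $O(\log^3n/n)$ for scalar outputs~\cite{srebro,ztz}.
\end{remark}

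The construction also applies in the setting of~\cite{burla}. There the losses are convex and $1$-Lipschitz on the unit ball, and $\Pi$ is the projection onto that ball. Projected gradient descent starts from $\bw_0=0$, sets $\bw_{t+1}=\Pi(\bw_t-\eta\nabla F_S(\bw_t))$, and returns $\bw_{\mathrm{GD}}=\frac1T\sum_{t=1}^T\bw_t$. Our losses will be differentiable except at their minimizers, where we use the subgradient $0$. The proof is in Section~\ref{sec:proof-lipschitz}.

\begin{theorem}[Overfitting: Lipschitz Case]\label{thm:lipschitz}
Suppose that $\eta\sqrt T\leq1/3$ and $\eta T\geq8\sqrt n$. There is a problem with nonnegative, convex, $1$-Lipschitz losses on a unit ball, with $\min F=0$, such that with probability at least $3/4$,
\[
F(\bw_{\mathrm{GD}})\gtrsim\min\{1,\eta T/n\}.
\]
\end{theorem}

\begin{remark}[Comparison]
Outside the stated range, the lower bound $\min\{1,\eta\sqrt T+1/(\eta T)\}$ of~\cite{amir} is already at least of order $\min\{1,\eta T/n\}$. Together with~\cite{amir} and the upper bound of~\cite{bassily}, Theorem~\ref{thm:lipschitz} shows that the worst-case excess risk of projected gradient descent, over all dimensions, has order
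\[
\min\Big\{1,\ \eta\sqrt T+\frac1{\eta T}+\frac{\eta T}n\Big\}.
\]
The weaker lower bound of~\cite{burla} holds in dimension $O(n)$, and we do not improve it in that dimension.
\end{remark}

\section{Proofs on Upper Bounds}\label{sec:proof-upper}

Fix a problem in $\pcal(L,D,\sigma,\Phi)$ and a step size $\eta\leq1/L$. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise.

\subsection{Bounds on Training Errors}

Define
\[
\xi(z)=\nabla f(\bw^*;z),\qquad h(\bw;z)=f(\bw;z)-f(\bw^*;z)-\langle\xi(z),\bw-\bw^*\rangle.
\]
Subtracting the tangent plane in this way is a familiar device; see, e.g.,~\cite{johnson,carmon}. The function $h(\cdot;z)$ is nonnegative, convex and $L$-smooth, and it vanishes together with its gradient at $\bw^*$. Since $\ebb_Z[\xi(Z)]=\nabla F(\bw^*)=0$, we have $\ebb_Z[h(\bw;Z)]=F(\bw)-F(\bw^*)$. For the same reason, $\bar\xi=\frac1n\sum_i\xi(z_i)$ satisfies $\ebb\|\bar\xi\|^2\leq\sigma^2/n$.

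Let $\ell=f$ if $\Phi\leq\eta\sigma^2\kappa$, and let $\ell=h$ otherwise. In both cases $\ell(\cdot;z)$ is nonnegative, convex and $L$-smooth, and
\begin{equation}\label{eq:ell}
F(\bw)-F(\bw^*)\leq\ebb_Z[\ell(\bw;Z)].
\end{equation}
The machines are exchangeable, so the following quantities do not depend on $m$:
\[
E_t=\ebb\Big[\frac1n\sum_{i=1}^n\ell(\bw_{m,t};z_i)\Big],\quad
G_t=\ebb\Big[\frac1n\sum_{i=1}^n\|\nabla f(\bw_{m,t};z_i)\|^2\Big],\quad
U_t=\ebb\|\bw_{m,t}-\bw^*\|^2.
\]
They are finite because $\|\nabla f(\bw;z)\|\leq\|\xi(z)\|+L\|\bw-\bw^*\|$. By Jensen's inequality, $U_{t+1}\leq\ebb\|\bv_{m,t}-\bw^*\|^2$ whether or not the step ends with an averaging.

\begin{lemma}[Training Errors]\label{lem:train}
We have
\[
\ebb\|\bar\bw-\bw^*\|^2\lesssim B^2,\qquad \eta\sum_tE_t\lesssim B^2,\qquad \eta^2\Big(\frac1M+\frac Tn\Big)\sum_tG_t\lesssim(1+\tau)B^2.
\]
\end{lemma}

\begin{proof}
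\emph{The case $\ell=f$.} Here $B^2=D^2+\eta T\Phi$. Fix $\bw$ and $z$, and write $\bu=\bw-\bw^*$, $\ba=\nabla f(\bw;z)$ and $\xi=\xi(z)$. We use Lemma~\ref{lem:smooth}(a), the inequality $\|\ba-\xi\|^2\geq\frac12\|\ba\|^2-\|\xi\|^2$ and $\eta^2\leq\eta/L$, and then Lemma~\ref{lem:smooth}(c). This gives
\begin{align*}
\|\bu-\eta\ba\|^2&\leq\|\bu\|^2-2\eta f(\bw;z)+2\eta f(\bw^*;z)+\frac{\eta}{2L}\|\ba\|^2+\frac\eta L\|\xi\|^2\\
&\leq\|\bu\|^2-\eta f(\bw;z)+4\eta f(\bw^*;z).
\end{align*}
Hence $U_{t+1}\leq U_t-\eta E_t+4\eta\Phi$. Summation gives $\max_tU_t\leq4B^2$ and $\eta\sum_tE_t\leq4B^2$, which imply the first two claims. The third follows from $G_t\leq2LE_t$ and $\eta L(1/M+T/n)\leq1+\tau$.

\smallskip
\emph{The case $\ell=h$.} Here $B^2=D^2+\eta^2T\sigma^2\kappa$. Since $\nabla f=\nabla h+\xi$, Lemma~\ref{lem:smooth}(c) gives
\begin{equation}\label{eq:G}
G_t\leq4LE_t+2\sigma^2.
\end{equation}
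Fix $t$. Write $\bu_m=\bw_{m,t}-\bw^*$ and $\xi_m=\xi(z_{i_{m,t}})$, and let $h_m$ and $\ba_m$ be the value and the gradient of $h(\cdot;z_{i_{m,t}})$ at $\bw_{m,t}$. Then $\ebb[h_m]=E_t$. Given $S$ and the earlier indices, the $\xi_m$ are independent with mean $\bar\xi$. By Lemma~\ref{lem:smooth}(a) and (c),
\begin{equation}\label{eq:coercive}
\langle\ba_m,\bu_m\rangle\geq h_m+\frac1{2L}\|\ba_m\|^2\geq\frac12h_m+\frac3{4L}\|\ba_m\|^2.
\end{equation}
As in~\cite{woodworth}, we follow either a single machine or the average of the machines.

Suppose first that $\eta L(K-1)>1/32$, so that $\kappa\geq1/32$. By \eqref{eq:coercive} and $\|\ba_m+\xi_m\|^2\leq\frac32\|\ba_m\|^2+3\|\xi_m\|^2$,
\[
\|\bu_m-\eta(\ba_m+\xi_m)\|^2\leq\|\bu_m\|^2-\eta h_m-2\eta\langle\xi_m,\bu_m\rangle+3\eta^2\|\xi_m\|^2.
\]
Moreover $|\ebb\langle\xi_m,\bu_m\rangle|=|\ebb\langle\bar\xi,\bu_m\rangle|\leq\sigma\sqrt{U_t/n}$. Therefore
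\begin{equation}\label{eq:single}
U_{t+1}\leq U_t-\eta E_t+2\eta\sigma\sqrt{U_t/n}+96\eta^2\sigma^2\kappa.
\end{equation}

Suppose next that $\eta L(K-1)\leq1/32$. Let $\hat\bu,\hat\ba,\hat\xi$ be the averages of $\bu_m,\ba_m,\xi_m$ over $m$. One step of the algorithm maps $\hat\bu$ to $\hat\bu-\eta(\hat\ba+\hat\xi)$. Put $\hat U_t=\ebb\|\hat\bu\|^2$ and
\[
C_t=\frac1M\sum_m\ebb\|\bu_m-\hat\bu\|^2=\frac1{2M^2}\sum_{m\neq m'}\ebb\|\bw_{m,t}-\bw_{m',t}\|^2.
\]
Young's inequality and \eqref{eq:coercive} give
\[
\langle\ba_m,\hat\bu\rangle\geq\frac12h_m+\frac5{8L}\|\ba_m\|^2-2L\|\bu_m-\hat\bu\|^2,\qquad
\|\hat\ba+\hat\xi\|^2\leq\frac5{4M}\sum_m\|\ba_m\|^2+5\|\hat\xi\|^2.
\]
Also $\ebb\|\hat\xi\|^2\leq\sigma^2(1/n+1/M)\leq\sigma^2\kappa$. When we expand $\|\hat\bu-\eta(\hat\ba+\hat\xi)\|^2$, the terms in $\|\ba_m\|^2$ have a nonpositive total coefficient. Hence
\begin{equation}\label{eq:average}
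\hat U_{t+1}\leq\hat U_t-\eta E_t+4\eta LC_t+2\eta\sigma\sqrt{\hat U_t/n}+5\eta^2\sigma^2\kappa.
\end{equation}
To bound $C_t$, let $m\neq m'$ and condition on $S$ and the earlier indices. By Lemma~\ref{lem:smooth}(b) applied to $F_S$, the conditional mean of $\bv_{m,t}-\bv_{m',t}$ has norm at most $\|\bw_{m,t}-\bw_{m',t}\|$. The two stochastic gradients are conditionally independent, so
\[
\ebb\|\bv_{m,t}-\bv_{m',t}\|^2\leq\ebb\|\bw_{m,t}-\bw_{m',t}\|^2+2\eta^2G_t.
\]
Thus $C_{t+1}\leq C_t+\eta^2G_t$, and $C_t=0$ whenever $K$ divides $t$. With \eqref{eq:G}, we obtain for every $r\leq T$
\begin{equation}\label{eq:consensus}
4\eta L\sum_{t<r}C_t\leq4\eta^3L(K-1)\sum_{t<r}G_t\leq\frac\eta2\sum_{t<r}E_t+8\eta^2T\sigma^2\kappa.
\end{equation}

Let $X_t=U_t$ in the first situation and $X_t=\hat U_t$ in the second, and let $X=\max_{t\leq T}X_t$. We sum \eqref{eq:single}, or we sum \eqref{eq:average} and use \eqref{eq:consensus}. For every $r\leq T$ this gives
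\[
X_r+\frac\eta2\sum_{t<r}E_t\leq96B^2+2\eta T\sigma\sqrt{X/n}\leq96B^2+\frac{2\eta^2T^2\sigma^2}{n}+\frac X2\leq98B^2+\frac X2.
\]
It follows that $X\leq196B^2$ and $\eta\sum_tE_t\leq392B^2$. Since $\ebb\|\bar\bw-\bw^*\|^2\leq X$, the first two claims hold. Finally, by \eqref{eq:G},
\[
\eta^2\Big(\frac1M+\frac Tn\Big)\sum_tG_t\leq4(1+\tau)\,\eta\sum_tE_t+2\eta^2T\sigma^2\kappa\lesssim(1+\tau)B^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab} and Theorem~\ref{thm:main}(a)}\label{sec:proof-stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The outputs $\bar\bw$ and $\bar\bw^{(i)}$ have the same law. So Lemma~\ref{lem:train} gives $\epsilon^2\leq4\ebb\|\bar\bw-\bw^*\|^2\lesssim B^2$.

For the other bound we use the expectation-variance decomposition of~\cite{lsl}. Fix $i$, let $\bw^{(i)}_{m,t}$ be the iterates on the perturbed training set, and put
\[
Y_{m,t}=\|\nabla f(\bw_{m,t};z_i)-\nabla f(\bw_{m,t}^{(i)};z_i')\|.
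\]
By Lemma~\ref{lem:smooth}(b), a local step with $i_{m,t}\neq i$ does not increase the distance between the two runs on machine $m$. A step with $i_{m,t}=i$ increases it by at most $\eta Y_{m,t}$. Averaging does not increase the mean of these distances over the machines. Hence
\[
\|\bar\bw-\bar\bw^{(i)}\|\leq\frac\eta M\sum_{m,t}Y_{m,t}\ibb_{[i_{m,t}=i]}
=\frac\eta M\sum_{m,t}Y_{m,t}\Big(\ibb_{[i_{m,t}=i]}-\frac1n\Big)+\frac\eta{Mn}\sum_{m,t}Y_{m,t}.
\]
Each $Y_{m,t}$ is determined by the data and the indices drawn before step $t$. The terms of the first sum on the right are therefore orthogonal, with second moments at most $\ebb[Y_{m,t}^2]/n$. Applying the Cauchy--Schwarz inequality to the second sum, we get
\[
\ebb\|\bar\bw-\bar\bw^{(i)}\|^2\leq\frac{2\eta^2}{M^2}\Big(\frac1n+\frac{MT}{n^2}\Big)\sum_{m,t}\ebb[Y_{m,t}^2].
\]
Exchanging $z_i$ and $z_i'$ shows that $\ebb[Y_{m,t}^2]\leq4\ebb\|\nabla f(\bw_{m,t};z_i)\|^2$. We average over $i$ and apply Lemma~\ref{lem:train}:
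\[
\epsilon^2\leq\frac{8\eta^2}n\Big(\frac1M+\frac Tn\Big)\sum_tG_t\lesssim\frac{(1+\tau)B^2}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The example $z_i$ is independent of $\bar\bw^{(i)}$. By \eqref{eq:ell}, \eqref{eq:double} and the convexity of $\ell$,
\[
\ebb[F(\bar\bw)]-F(\bw^*)\leq\frac1n\sum_{i=1}^n\ebb[\ell(\bar\bw^{(i)};z_i)]\leq\frac2n\sum_{i=1}^n\ebb[\ell(\bar\bw;z_i)]+L\epsilon^2\leq\frac2T\sum_tE_t+L\epsilon^2.
\]
By Lemma~\ref{lem:train} and Theorem~\ref{thm:stab}, the right-hand side is at most a constant times
\[
\frac{B^2}{\eta T}\big(1+\min\{\eta LT,\tau+\tau^2\}\big).
\]
Since $\tau\leq1+\tau^2$ and $B^2/(\eta T)=D^2/(\eta T)+V$, this proves \eqref{eq:main}.
\end{proof}

\section{Proofs on Lower Bounds}\label{sec:proof-lower}

In Sections~\ref{sec:quadratic}--\ref{sec:proof-main-lower}, every problem has the minimizer $\bw^*=0$, and the algorithm starts from a point $\bw_0$ with $\|\bw_0\|\leq D$. A translation by $-\bw_0$ turns it into a problem of Definition~\ref{def:class}. We always assume $\eta\leq1/L$.

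\subsection{Quadratic Losses}\label{sec:quadratic}

For quadratic losses, the mean of SGD follows gradient descent; see, e.g.,~\cite{zou}. We need this well-known fact in the following form. Define
\[
p(x)=\frac1T\sum_{t=0}^{T-1}(1-\eta x)^t,\qquad q(x)=\sum_{t=0}^{T-1}\frac{2(T-1-t)}{T(T-1)}(1-\eta x)^t,
\]
with $q=p$ if $T=1$.

\begin{lemma}[Mean Output]\label{lem:mean}
Suppose that all losses are quadratic and $\nabla F_S(\bw)=H_S\bw-\bb_S$. Then $\ebb_A[\bar\bw]$ is the output of gradient descent, and
\[
\ebb_A[\bar\bw]=p(H_S)\bw_0+\frac{\eta(T-1)}2\,q(H_S)\bb_S.
\]
Moreover, for $\psi\in\{p,q\}$ and $x\in[0,L]$,
\begin{equation}\label{eq:filter}
0\leq\psi(x)\leq1,\qquad 1-\psi(x)\leq\frac{\eta Tx}2,\qquad x\psi(x)\leq\frac2{\eta T}.
\end{equation}
\end{lemma}

\begin{proof}
The mean $\ebb_A[\bw_{m,t}]$ does not depend on $m$, so averaging does not change it. The gradients are affine and, given $S$, the index $i_{m,t}$ is independent of $\bw_{m,t}$. Hence
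\[
\ebb_A[\bw_{m,t+1}]=(\Id-\eta H_S)\ebb_A[\bw_{m,t}]+\eta\bb_S.
\]
Solving this recursion and averaging over $t$ gives the formula.

Both polynomials have the form $\sum_t\theta_t(1-\eta x)^t$ with $0\leq\theta_t\leq2/T$, $\sum_t\theta_t=1$ and $\sum_tt\theta_t\leq T/2$. The three bounds in \eqref{eq:filter} follow from $0\leq\eta x\leq1$, from Bernoulli's inequality, and from summing a geometric series, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:realizable}}\label{sec:proof-realizable}

Fix $1\leq k\leq\lceil n/2\rceil$ and let $N=2n^2$. Let $\hcal$ be the Euclidean space with one coordinate $v_I$ for each set $I\subset[N]$ with $|I|\leq k$. Its dimension is at most $(N+1)^k$. Let $\be$ be the unit vector of the coordinate $I=\emptyset$. Define
\[
\pi_0=1,\quad\pi_j=\frac1{\sqrt{jk}}\ \ (1\leq j\leq k),\qquad
\gamma_j=\sqrt{\pi_j\Big/\binom nj},\qquad c_j=\frac{\gamma_{j+1}}{\gamma_j}\ \ (0\leq j<k).
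\]
Comparing sums with integrals gives
\begin{equation}\label{eq:weights}
\sum_{j=0}^k\pi_j\leq3,\qquad\sum_{j=1}^k\frac1{j\pi_j}\leq2k,\qquad\sum_{j=1}^kj\pi_j\geq\frac{2k}3.
\end{equation}
From the definitions,
\begin{equation}\label{eq:c}
c_j^2=\frac{(j+1)\pi_{j+1}}{(n-j)\pi_j}\leq1,
\end{equation}
because $\pi_{j+1}\leq\pi_j$ and $j+1\leq k\leq n-j$. For each label $a\in[N]$, define a symmetric matrix $Q_a$ on $\hcal$ by
\begin{equation}\label{eq:Q}
\langle\bv,Q_a\bv\rangle=\frac12\sum_{I:\,a\notin I,\ |I|<k}\big(v_{I\cup\{a\}}-c_{|I|}v_I\big)^2.
\end{equation}
For fixed $a$, each coordinate occurs in at most one term of this sum. So \eqref{eq:c} implies $0\preceq Q_a\preceq\Id$.

Let $J\subset[N]$ have $n$ elements, and put $Q_J=\sum_{a\in J}Q_a$. Let $\vcal_J$ be the subspace of vectors of the form
\[
v_I=\gamma_{|I|}\phi_{|I|}\ \text{ if }I\subset J,\qquad v_I=0\ \text{ otherwise},
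\]
with $\phi_0,\ldots,\phi_k\in\rbb$. Let $\bg_J\in\vcal_J$ be the vector for which all $\phi_j$ equal $1$. Note that $\be\in\vcal_J$ and $\langle\bg_J,\be\rangle=1$.

The set $J$ will be the set of training labels. Part (b) of the next lemma says that a small training error then forces a large loss on every unseen label.

\begin{lemma}[Loss on Unseen Labels]\label{lem:subset}
\leavevmode
\begin{enumerate}[(a)]
\item $Q_J$ maps $\vcal_J$ into itself, and $Q_J\bg_J=0$. For $\bv\in\vcal_J$, the value $\langle\bv,Q_a\bv\rangle$ is the same for all $a\in J$.
\item Let $\bv\in\vcal_J$ satisfy $\langle\bg_J,\bv\rangle\geq3/4$ and $\langle\bv,Q_J\bv\rangle\leq1/(256k)$. Then
\[
\langle\bv,Q_a\bv\rangle\geq\frac k{192\,n}\qquad\text{for every }a\notin J.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The space $\vcal_J$ consists of the vectors that are supported on subsets of $J$ and invariant under permutations of $J$. For $a\in J$, we have $I\subset J$ if and only if $I\cup\{a\}\subset J$, so $Q_a$ preserves the support condition. A permutation of $J$ permutes the matrices $Q_a$, $a\in J$, and therefore commutes with $Q_J$. This proves the first and the last claim of (a).

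Let $\bv\in\vcal_J$. Each $j$-element subset of $J$ can be written as $I\cup\{a\}$ with $a\notin I$ in $j$ ways, and each time $v_{I\cup\{a\}}-c_{j-1}v_I=\gamma_j(\phi_j-\phi_{j-1})$. Since $\binom nj\gamma_j^2=\pi_j$, we obtain
\begin{equation}\label{eq:dirichlet}
\langle\bv,Q_J\bv\rangle=\frac12\sum_{j=1}^kj\pi_j(\phi_j-\phi_{j-1})^2,\qquad\langle\bg_J,\bv\rangle=\sum_{j=0}^k\pi_j\phi_j.
\end{equation}
In particular $\langle\bg_J,Q_J\bg_J\rangle=0$. As $Q_J\succeq0$, this gives $Q_J\bg_J=0$.

Now let $\bv$ be as in (b). By \eqref{eq:dirichlet} and the first bound in \eqref{eq:weights}, some $\phi_j$ is at least $1/4$. By the Cauchy--Schwarz inequality and the second bound in \eqref{eq:weights},
\[
\Big(\sum_{j=1}^k|\phi_j-\phi_{j-1}|\Big)^2\leq2\langle\bv,Q_J\bv\rangle\sum_{j=1}^k\frac1{j\pi_j}\leq\frac1{64}.
\]
So every $\phi_j$ is at least $1/8$. If $a\notin J$, then $v_{I\cup\{a\}}=0$ in every term of \eqref{eq:Q}. By \eqref{eq:c} and the third bound in \eqref{eq:weights},
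\[
\langle\bv,Q_a\bv\rangle=\frac12\sum_{j=0}^{k-1}c_j^2\pi_j\phi_j^2\geq\frac1{128}\sum_{j=0}^{k-1}\frac{(j+1)\pi_{j+1}}{n-j}\geq\frac k{192\,n}.\qedhere
\]
\end{proof}

We next check that long training produces such vectors. The parameter $\lambda$ is needed only for the noisy problem in Section~\ref{sec:proof-main-lower}.

\begin{lemma}[Long Training]\label{lem:long}
Let $\tau\geq1024k$, $0\leq\lambda\leq1/(2\eta T)$ and $H=\frac L{2n}Q_J+\lambda\be\be^\top$. For $\psi\in\{p,q\}$, the vector $\bv=\psi(H)\be$ satisfies
\[
\frac1N\sum_{a=1}^N\langle\bv,Q_a\bv\rangle\geq\frac k{384\,n}.
\]
\end{lemma}

\begin{proof}
We have $0\preceq H\preceq L\,\Id$, so \eqref{eq:filter} applies to the eigenvalues of $H$. By Lemma~\ref{lem:subset}(a), $H$ preserves $\vcal_J$ and $H\bg_J=\lambda\be$. Hence $\bv\in\vcal_J$, and
\[
\langle\bg_J,\bv\rangle=\langle\psi(H)\bg_J,\be\rangle\geq1-\|(\Id-\psi(H))\bg_J\|\geq1-\frac{\eta T}2\|H\bg_J\|\geq\frac34.
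\]
Moreover,
\[
\langle\bv,Q_J\bv\rangle\leq\frac{2n}L\langle\be,H\psi(H)^2\be\rangle\leq\frac{2n}L\cdot\frac2{\eta T}=\frac4\tau\leq\frac1{256k}.
\]
At least half of the labels lie outside $J$, so Lemma~\ref{lem:subset}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Let $z=a$ be uniform on $[N]$, let $f(\bw;a)=\frac L4\langle\bw,Q_a\bw\rangle$, and let $\bw_0=D\be$. The losses are nonnegative, convex and $L$-smooth, and they vanish at $0$. With probability at least $1-\binom n2/N\geq3/4$, the $n$ training labels are distinct. On this event they form a set $J$ of size $n$, and $H_S=\frac L{2n}Q_J$. Lemma~\ref{lem:mean} gives $\ebb_A[\bar\bw]=Dp(H_S)\be$. By Jensen's inequality and Lemma~\ref{lem:long} with $\lambda=0$,
\[
\ebb_A[F(\bar\bw)]\geq F(\ebb_A[\bar\bw])\geq\frac{LD^2}4\cdot\frac k{384\,n}.
\]
Multiplying by $3/4$ proves the bound. It holds for gradient descent too, because its output is $\ebb_A[\bar\bw]$.
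\end{proof}

\begin{remark}[Novelty in the construction]
For $k=1$, the form \eqref{eq:Q} ties one shared coordinate to one coordinate per example. Up to scaling, this is the form of the instance in~\cite{ztz}. The use of exponentially many coordinates to defeat empirical risk minimization goes back to~\cite{shalev}, and \eqref{eq:dirichlet} is the classical Dirichlet form of a birth and death chain. The new ingredients are the hierarchy of subsets and the weights $\pi_j$. A set of size $j$ is linked to the level below it by $j$ different training examples. As a result, level $k$ is reached when $\tau\asymp k$, whereas diffusion along a path would need $\tau\asymp k^2$. The weights keep a constant share of $\|\bg_J\|^2$ on the empty set, where the algorithm starts, and another constant share on sets of size comparable to $k$, where the test loss arises.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:proof-main-lower}

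Since $\ecal(\eta)$ is a supremum, we may use a different problem for each term of \eqref{eq:main}. Step~1 holds for every $\eta\leq1/L$. From Step~2 on we assume $\eta LT\geq4$, so that $T\geq4$.

\medskip\noindent\textbf{Step 1: the initial distance.}
Let $d=1$, $w_0=D$ and $f(w;z)=\lambda w^2/2$ with $\lambda=\min\{L,1/(\eta T)\}$. By Lemma~\ref{lem:mean}, $\bar w=p(\lambda)D\geq D/2$. Hence
\begin{equation}\label{eq:lb-bias}
\ecal(\eta)\geq\frac{D^2}8\min\Big\{L,\frac1{\eta T}\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 2: the sampling noise.}
Put
\begin{equation}\label{eq:mu}
\mu=\min\Big\{\frac L2,\frac n{2\eta T}\Big\},\qquad\sigma_0^2=\min\{\sigma^2,2\mu\Phi\},\qquad y=\frac{\sigma_0}\mu.
\end{equation}
Let $d=\lceil2\eta\mu T\rceil$. Since $\eta\mu T\geq1/2$, we have $d\leq4\eta\mu T$. Let $z=(j,s)$ be uniform on $[d]\times\{\pm1\}$, let $f(\bw;z)=\frac\mu2(w_j-sy)^2$, and let $\bw_0=0$. Then
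\[
F(\bw)=\frac\mu{2d}\|\bw\|^2+\frac{\sigma_0^2}{2\mu},\qquad\|\nabla f(0;z)\|=\sigma_0,
\]
so the problem belongs to the class.

Write $z_i=(j_i,s_i)$, and let $\be_1,\ldots,\be_d$ be the standard basis. The algorithm acts on each coordinate separately and is linear in the signs. Hence $\bar\bw=y\sum_is_i\beta_i\be_{j_i}$, where the scalars $\beta_i$ do not depend on the signs. We have $\beta_i=0$ if the index $i$ is never drawn, so at most $\min\{n,MT\}$ of them are nonzero. Taking the expectation over the signs and using the Cauchy--Schwarz and Jensen inequalities, we get
\[
\ebb\|\bar\bw\|^2=y^2\,\ebb\sum_i\beta_i^2\geq\frac{y^2\big(\ebb\sum_i\beta_i\big)^2}{\min\{n,MT\}}.
\]
Let $\nu_j$ be the fraction of training examples with $j_i=j$. To compute $\ebb_A\sum_i\beta_i$, set all signs to $+1$. Then $y\sum_i\beta_i$ is the sum of the coordinates of $\bar\bw$, while $H_S=\mu\,\mathrm{diag}(\nu)$ and $\bb_S=\mu y\nu$. Lemma~\ref{lem:mean} gives
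\[
\ebb_A\sum_i\beta_i=\frac{\eta(T-1)}2\sum_j\mu\nu_jq(\mu\nu_j)\geq\frac{\eta\mu(T-1)}2\Big(1-\frac{\eta\mu T}2\sum_j\nu_j^2\Big).
\]
Since $\ebb\sum_j\nu_j^2\leq1/n+1/d\leq1/(\eta\mu T)$, we obtain $\ebb\sum_i\beta_i\geq\eta\mu T/8$. Therefore
\[
\ecal(\eta)\geq\frac\mu{2d}\ebb\|\bar\bw\|^2\geq\frac{\eta T\sigma_0^2}{512\min\{n,MT\}}\gtrsim\eta\sigma_0^2\Big(\frac Tn+\frac1M\Big).
\]
If $\mu=L/2$, then $\sigma_0^2\geq\sigma^2/2$ by \eqref{eq:wlog}. Otherwise, either $\sigma_0=\sigma$ or $\eta\sigma_0^2T/n=\Phi$. In all cases,
\begin{equation}\label{eq:lb-noise}
\ecal(\eta)\gtrsim\min\Big\{\Phi,\ \eta\sigma^2\Big(\frac Tn+\frac1M\Big)\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 3: the drift within rounds.}
We show that
\begin{equation}\label{eq:lb-drift}
\ecal(\eta)\gtrsim\eta\sigma^2\min\{1,\eta L(K-1)\}.
\end{equation}
We may assume $K\geq2$. The idea of biasing the iterates with an asymmetric piecewise quadratic function is from~\cite{woodworth,glasgow}. We give a direct argument for reused examples and the averaged output.

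Let $d=1$, $w_0=0$ and $\sigma_1=\sigma/\sqrt2$. Let $z=s$ be a uniform sign, and put
\[
f(w;s)=\varphi(w)-\sigma_1sw+\frac{\sigma_1^2}L,\qquad
\varphi(w)=\begin{cases}Lw^2/2&\text{if }w\geq0,\\ Lw^2/4&\text{if }w<0.\end{cases}
\]
The loss is convex and $L$-smooth, and it is nonnegative because $\varphi(w)\geq Lw^2/4$. We have $F=\varphi+\sigma^2/(2L)$, so the problem belongs to the class by \eqref{eq:wlog}.

Put $x_t=-\ebb[w_{m,t}]$, $\alpha_t=\ebb|w_{m,t}|$ and $\theta=1-\frac34\eta L$. Since $\varphi'(w)=\frac{3L}4w+\frac L4|w|$ and $\ebb[s_{i_{m,t}}]=0$, we have $x_0=0$ and $x_{t+1}=\theta x_t+\frac{\eta L}4\alpha_t$. For $t\leq T/2$ we have $T-1-t\geq T/4$, and so $\theta^{T-1-t}\leq e^{-3/4}<1/2$. Solving the recursion gives
\begin{equation}\label{eq:bias-sum}
-T\,\ebb[\bar w]=\sum_{t=0}^{T-1}x_t=\frac13\sum_{t=0}^{T-1}\big(1-\theta^{T-1-t}\big)\alpha_t\geq\frac16\sum_{0\leq t\leq T/2}\alpha_t.
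\end{equation}

Let $j=\lceil\frac14\min\{K-1,1/(\eta L)\}\rceil$. Then $\eta Lj\leq1$ and $j\leq(K+2)/4\leq K/2$. Call an integer $t\in[0,T/2]$ \emph{good} if its remainder modulo $K$ is at least $j$. There are at least $T/6$ good times. Indeed, if $R\geq2$, each of the first $\lfloor R/2\rfloor\geq R/3$ rounds contains $K-j\geq K/2$ of them. If $R=1$, their number is $\lfloor K/2\rfloor-j+1\geq K/4$.

For a good $t$, none of the $j$ steps leading to time $t$ involves an averaging. Hence
\[
\eta\sigma_1W=w_{m,t}-w_{m,t-j}+\eta\sum_{r=t-j}^{t-1}\varphi'(w_{m,r}),\qquad\text{where }W=\sum_{r=t-j}^{t-1}s_{i_{m,r}}.
\]
Given the indices, $W$ is a combination of independent signs with nonnegative integer coefficients that sum to $j$. Its conditional second moment is thus at least $j$, and its conditional fourth moment is at most three times the square of the second. H\"older's inequality gives $\ebb|W|\geq\sqrt{j/3}$. Since $|\varphi'(w)|\leq L|w|$, it follows that
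\[
\eta\sigma_1\sqrt{j/3}\leq\alpha_t+\alpha_{t-j}+\eta L\sum_{r=t-j}^{t-1}\alpha_r.
\]
We sum over the good times and use $\eta Lj\leq1$ to get $\frac T6\eta\sigma_1\sqrt{j/3}\leq3\sum_{t\leq T/2}\alpha_t$. By \eqref{eq:bias-sum}, $|\ebb[\bar w]|\gtrsim\eta\sigma\sqrt j$. The excess risk is at least $\frac L4(\ebb[\bar w])^2\gtrsim L\eta^2\sigma^2j$, which proves \eqref{eq:lb-drift}.

\medskip
Since $\min\{\Phi,a+b\}\leq\min\{\Phi,a\}+b$ for $a,b\geq0$, the bounds \eqref{eq:lb-bias}, \eqref{eq:lb-noise} and \eqref{eq:lb-drift} together give
\begin{equation}\label{eq:lb-first}
\ecal(\eta)\gtrsim\frac{D^2}{\eta T}+V=\frac{B^2}{\eta T}.
\end{equation}
This proves Part (b) when $\tau<1024$.

\medskip\noindent\textbf{Step 4: long horizons.}
Let $\tau\geq1024$ and $k=\min\{\lfloor\tau/1024\rfloor,\lceil n/2\rceil\}$, so that $k/n\gtrsim\min\{1,\tau/n\}$. Theorem~\ref{thm:realizable} gives
\begin{equation}\label{eq:lb-D}
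\ecal(\eta)\gtrsim LD^2\min\{1,\tau/n\}.
\end{equation}
It remains to prove the same bound with $\eta TV$ in place of $D^2$. For this we let the noise of each example drive its own copy of the construction.

Take $\mu,\sigma_0,y$ from \eqref{eq:mu}. Now $\mu=n/(2\eta T)\leq L/2$. Let $\bw=(\bw^1,\ldots,\bw^N)\in\hcal^N$, let $z=(a,s)$ be uniform on $[N]\times\{\pm1\}$, let $\bw_0=0$, and put
\[
f(\bw;z)=\frac L4\sum_{l=1}^N\langle\bw^l,Q_a\bw^l\rangle+\frac\mu2\big(\langle\bw^a,\be\rangle-sy\big)^2.
\]
This loss is nonnegative, convex and $L$-smooth. We have $F(0)=\sigma_0^2/(2\mu)\leq\Phi$, $\|\nabla f(0;z)\|=\sigma_0\leq\sigma$, and
\begin{equation}\label{eq:blocks}
F(\bw)-F(0)\geq\frac L4\sum_{l=1}^N\frac1N\sum_{a=1}^N\langle\bw^l,Q_a\bw^l\rangle\geq0.
\end{equation}
So the problem belongs to the class.

With probability at least $3/4$, the training labels $a_1,\ldots,a_n$ are distinct. Let $J$ be their set. The matrix $H_S$ is block diagonal. Its block with index $a_i$ is $H=\frac L{2n}Q_J+\frac1{2\eta T}\be\be^\top$, and the corresponding block of $\bb_S$ is $s_i\sigma_0\be/n$. By Lemma~\ref{lem:mean},
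\[
\ebb_A[\bar\bw^{a_i}]=\frac{s_i\eta(T-1)\sigma_0}{2n}\,q(H)\be,\qquad i\in[n].
\]
We apply Jensen's inequality, \eqref{eq:blocks}, and Lemma~\ref{lem:long} to these $n$ blocks. This gives
\[
\ecal(\eta)\gtrsim L\cdot\frac{\eta^2T^2\sigma_0^2}{n}\cdot\frac kn.
\]
Since $T/n\geq\tau\geq1$, we have $\kappa\leq3T/n$. Therefore $\eta T\sigma_0^2/n=\min\{\eta T\sigma^2/n,\Phi\}\geq V/3$. Together with \eqref{eq:lb-D}, this yields
\[
\ecal(\eta)\gtrsim L(D^2+\eta TV)\min\{1,\tau/n\}=\frac{B^2}{\eta T}\min\{\eta LT,\tau^2\}.
\]
Adding \eqref{eq:lb-first} proves Part (b).\qed

\subsection{Proof of Corollary~\ref{cor:tuned}}\label{sec:proof-tuned}

For the upper bound, take
\[
\eta=\min\bigg\{\frac1L,\ \frac n{LT},\ \frac{D\sqrt{\min\{n,MT\}}}{\sigma T},\ \max\Big\{\frac D{\sigma\sqrt T},\Big(\frac{D^2}{L\sigma^2(K-1)T}\Big)^{1/3}\Big\}\bigg\},
\]
where a fraction with denominator zero is $+\infty$. The second entry ensures $\tau\leq1$. The third and the fourth ensure
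\[
\eta\sigma^2\Big(\frac Tn+\frac1M\Big)\leq\frac{2D^2}{\eta T},\qquad\eta\sigma^2\min\{1,\eta L(K-1)\}\leq\frac{D^2}{\eta T}.
\]
Theorem~\ref{thm:main}(a) then gives $\ecal(\eta)\lesssim D^2/(\eta T)\leq\Gamma$. In addition, smoothness and Lemma~\ref{lem:train} give $\ecal(\eta)\lesssim LB^2$ for every $\eta\leq1/L$, and $B^2\to D^2$ as $\eta\to0$.

For the lower bound, \eqref{eq:lb-bias} gives $\ecal(\eta)\geq LD^2/32$ if $\eta LT<4$. So let $\eta LT\geq4$. The second factor in \eqref{eq:main} is at least $(1+\tau)/2$. By \eqref{eq:wlog} we have $\eta\sigma^2\kappa\leq2\Phi(\tau+2)$, and hence $(1+\tau)V\geq\eta\sigma^2\kappa/4$. Theorem~\ref{thm:main}(b) now gives
\[
\ecal(\eta)\gtrsim\frac{D^2}{\eta T}+\frac{LD^2}n+\frac{\eta T\sigma^2}{\min\{n,MT\}}+\min\{\eta\sigma^2,\eta^2L\sigma^2(K-1)\}.
\]
Since $\eta\leq1/L$, the first two terms dominate the first term of $\Gamma$. The other terms of $\Gamma$ follow by pairing $D^2/(\eta T)$ with each of the last two terms and using
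\[
a/\eta+b\eta\geq\sqrt{ab},\qquad a/\eta+b\eta^2\geq(a^2b)^{1/3}\qquad(a,b\geq0).
\]
Thus $\ecal(\eta)\gtrsim\Gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:lipschitz}}\label{sec:proof-lipschitz}

Use the matrices of Section~\ref{sec:proof-realizable} with $k=\min\{\lfloor(\eta T)^2/(64n)\rfloor,\lceil n/2\rceil\}\geq1$. Let $a$ be uniform on $[N]$, and put
\[
\bw^*=-\be/3,\qquad f(\bw;a)=\|Q_a^{1/2}(\bw-\bw^*)\|.
\]
The losses are nonnegative, convex and $1$-Lipschitz, and they vanish at $\bw^*$. We work on the event that the training labels form a set $J$ of size $n$. This event has probability at least $3/4$.

Run the iteration without projections up to time $T+1$, and write $\bu_t=\bw_t-\bw^*$. By convexity and the Lipschitz bound,
\[
\|\bu_{t+1}\|^2\leq\|\bu_t\|^2-2\eta F_S(\bw_t)+\eta^2.
\]
Since $\|\bu_0\|^2=1/9$ and $\eta^2(T+1)\leq2/9$, we obtain $\|\bu_t\|^2\leq1/3$ and $2\eta\sum_{t=0}^TF_S(\bw_t)\leq1/3$. The first bound gives $\|\bw_t\|\leq1/\sqrt3+1/3<1$, so this run coincides with the projected one. The second bound gives $F_S(\bw_{\mathrm{GD}})\leq1/(6\eta T)$.

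If $\bu=\bw-\bw^*\in\vcal_J$, then all training losses at $\bw$ are equal, by Lemma~\ref{lem:subset}(a). Hence $F_S(\bw)^2=\langle\bu,Q_J\bu\rangle/n$, and the step taken at $\bw$ is a scalar multiple of $Q_J\bu$. By induction, $\bu_t\in\vcal_J$ and $\langle\bg_J,\bu_t\rangle=1/3$ for all $t$. So the vector $\bv=3(\bw_{\mathrm{GD}}-\bw^*)$ lies in $\vcal_J$ and satisfies
\[
\langle\bg_J,\bv\rangle=1,\qquad\langle\bv,Q_J\bv\rangle=9nF_S(\bw_{\mathrm{GD}})^2\leq\frac n{4(\eta T)^2}\leq\frac1{256k}.
\]
At least half of the labels lie outside $J$. By Lemma~\ref{lem:subset}(b), $F(\bw_{\mathrm{GD}})\geq\frac16\sqrt{k/(192n)}\gtrsim\min\{1,\eta T/n\}$.\qed

\section{Conclusion}\label{sec:conclusion}

We have determined, up to universal constants, the worst-case excess risk of minibatch and local SGD for smooth convex losses. The formula gives optimistic bounds for local SGD and the exact range of linear speedup. It also shows that the growth of stability bounds with the training horizon reflects real overfitting, even for noiseless least squares.

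Several questions are not settled here. Our results concern the expected risk of the averaged output, with a constant step size of at most $1/L$ and a training set shared by all machines. We do not improve the strongly convex and nonconvex results of~\cite{lsl}, and we do not address their question on heterogeneous data. Finally, the dimension of our hard problems grows exponentially in $\min\{\tau,n\}$. We do not know whether the same lower bounds hold in dimension polynomial in $n$.

\end{document}
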